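\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\x{{\bf x}}
\def\CM{{\mathcal C}}
\def\GM{{\mathcal G}}
\def\HM{{\mathcal H}}
\def\XM{{\mathcal X}}
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\sign{\mathrm{sign}}

\title{A Short Proof of Universal Consistency for\\ Large-Margin Classification with Coherence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coherence functions are smooth losses that interpolate between the hinge loss and the logit loss. Zhang, Dai and Jordan proved that the associated kernel classifier is universally consistent by reducing the question to Steinwart's general theory. In this paper we give a direct proof. We clip the decision function, which also disposes of the unpenalized offset, and we control the estimation error by one change of variables in a Gaussian integral. No covering number, stability estimate, symmetrization or contraction principle is used. The proof yields almost sure consistency, with or without the offset, whenever the regularization parameters satisfy $\gamma_n\to0$ and $n\gamma_n\to\infty$. This contains both parts of the original theorem.
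\end{abstract}

\section{Introduction}

Large-margin classifiers are trained with a convex surrogate for the 0-1 loss, and a basic question about any of them is whether its error tends to the Bayes error under every distribution. \citet{ZDJ} introduced a family of surrogates called \emph{coherence functions} and proved three theorems about them. The first identifies the pointwise minimizer of the expected loss, and the second bounds the excess classification error by the excess surrogate risk. The third, in their Section~3.4, concerns the trained classifier, and we regard it as their main theorem. For a universal kernel and positive regularization parameters $\gamma_n\to0$, it asserts that
\begin{enumerate}
\item[(a)] the classifier with an offset is strongly universally consistent if $n\gamma_n^2/\log n\to\infty$;
\item[(b)] the classifier without an offset is universally consistent if $n\gamma_n^2\to\infty$.
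\end{enumerate}

Their proof computes two constants of the loss and then invokes Corollary~3.19 and Theorem~3.20 of \citet{Steinwart05}, where the real work is done. The difficulty is that the decision function depends on the data, its norm may diverge, and its offset is not penalized. The usual remedies are covering numbers, algorithmic stability and Rademacher averages, each of which rests on preparatory theorems of its own.

We show that none of them is needed. The one step of our proof that deals with dependence on the data applies Jensen's inequality and Markov's inequality to a finite-dimensional Gaussian integral. A single argument covers (a) and (b), and it gives almost sure convergence in both cases under the weaker condition $n\gamma_n\to\infty$. We quote only standard facts of measure theory, probability and Hilbert space geometry.

The ideas we combine have a history. Shifting a Gaussian measure is the device behind the PAC-Bayesian margin bounds of \citet{LST} and \citet{McAllester}; see also \citet{Catoni}, \citet{BG} and \citet{LCG}. This is the closest earlier work to our probabilistic step. Clipping appears in \citet{Bartlett98}, and \citet{CWYZ} used it for support vector machines (SVMs) with an offset. Comparison inequalities between the two risks are due to \citet{Zhang04} and \citet{BJM}. Our contribution is to reduce each of these to a few lines and to assemble them into a complete proof.

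Section~\ref{sec:form} fixes the setting and reviews the existing methods of proof. Section~\ref{sec:main} states two propositions and the theorem, and it also recovers the other two theorems of \citet{ZDJ}. Section~\ref{sec:cl} extends the result to the elastic-net penalty, and Section~\ref{sec:concl} concludes. The entire proof of the main theorem is in Appendices~\ref{ap:cal}--\ref{ap:main}.

\section{Large-Margin Classifiers}\label{sec:form}

Let $(\x_i,y_i)$, $i\geq1$, be independent copies of a pair $(X,Y)$ with distribution $P$ on $\XM\times\{1,-1\}$, where $\XM\subset\RB^d$. Write $P_X$ for the law of $X$ and $\eta(\x)=\Pr(Y=1|X=\x)$. A measurable function $f$ predicts $1$ where $f>0$ and $-1$ elsewhere. Its error and the Bayes error are
\[
\Psi(f)=\EB\big[\eta(X)I_{[f(X)\leq0]}+(1-\eta(X))I_{[f(X)>0]}\big],
\qquad
\hat\Psi=\EB\min\{\eta(X),1-\eta(X)\}.
\]
A rule that produces $f_n$ from the first $n$ observations is \emph{universally consistent} if $\Psi(f_n)\to\hat\Psi$ in probability for every $P$, and \emph{strongly} so if the convergence is almost sure.

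\subsection{Surrogate Losses}

For $\rho>0$ and $u\geq0$, the coherence function is
\[
V(z)=V_{\rho,u}(z)=\rho\log\Big[1+\exp\frac{u-z}{\rho}\Big].
\]
With $w=1/(1+e^{(z-u)/\rho})$ we have $V'=-w$ and $V''=w(1-w)/\rho$. Thus $V$ is positive, convex, decreasing and 1-Lipschitz, and
\begin{equation}\label{eq:V}
V'(0)\leq-\frac12,\qquad V''\leq\frac1{4\rho},\qquad \lim_{z\to\infty}V(z)=0.
\end{equation}
The conditional, expected and empirical risks are
\[
r(\eta,t)=\eta V(t)+(1-\eta)V(-t),\quad
R(f)=\EB\,V(Yf(X)),\quad
R_n(f)=\frac1n\sum_{i=1}^nV(y_if(\x_i)),
\]
so that $R(f)=\EB\,r(\eta(X),f(X))$.

\subsection{The Regularization Approach}\label{sec:reg}

Let $K$ be a \emph{universal kernel} in the sense of \citet{Steinwart01}: $\XM$ is compact, $K$ is continuous, and its reproducing kernel Hilbert space $\HM$ is uniformly dense in the continuous functions on $\XM$. Then $\HM$ is separable and dense in $L^1(P_X)$. The constant $\kappa=\sup_{\x}\sqrt{1+K(\x,\x)}$ is finite, and $|h(\x)|\leq\kappa\|h\|$ for $h\in\HM$. Compactness and universality enter only through these facts.

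The classifier $f_n=\alpha_n+h_n$ is obtained from the problem
\begin{equation}\label{eq:reg}
\min_{\alpha,\;h\in\HM}\Big\{R_n(\alpha+h)+\frac{\gamma_n}2\|h\|^2\Big\},
\end{equation}
in which the offset $\alpha$ either ranges over $\RB$ or is fixed at $0$.

The formulation of \citet{ZDJ} is a special case. They restrict $h$ to the span of $K(\x_1,\cdot),\ldots,K(\x_n,\cdot)$. This does not alter the problem, because orthogonal projection onto that span preserves each $h(\x_i)$ and does not increase $\|h\|$. They also use the $\CM$-loss $cV_{\rho,1}$, where $c=1/(\rho\log(1+e^{1/\rho}))$. Dividing their objective by $c$ gives (\ref{eq:reg}) with $\gamma_n/c$ in place of $\gamma_n$, and no condition on $\gamma_n$ is affected.

If $\alpha$ is free and all $n$ labels agree, the infimum in (\ref{eq:reg}) is $0$ and is not attained. We therefore allow any measurable choice of $(\alpha_n,h_n)$ whose objective is within $\tau_n$ of the infimum, for a deterministic sequence $\tau_n\to0$. This includes taking an exact minimizer when there is one, and the constant function $ny_1$ when the labels agree.

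\subsection{Methods for Proving Universal Consistency}

\citet{Steinwart05} treats general losses by means of covering numbers and of stability in the sense of \citet{BE}. For the problem without an offset there are shorter arguments. \citet[Chapter~6]{SC} compare $h_n$ with the solution of the population problem, using a representer theorem for that solution and a concentration inequality in Hilbert space. The leave-one-out analysis of \citet{Zhang04} gives convergence in expectation. Both use strong convexity of the penalty, which is absent in the direction of $\alpha$. \citet{XCM} argue through robustness, with a parameter that tends to zero sufficiently slowly. Recently \citet{SLS} developed oracle inequalities for general methods whose norm is controlled in terms of their empirical risk.

The shortest route to (a) that we know from the standard literature goes through Rademacher averages \citep{BM}. It needs a symmetrization lemma, the contraction principle, a bound on the Rademacher average of a ball and the bounded differences inequality. Combined with clipping, that route also reaches $n\gamma_n\to\infty$, so we claim no novelty for this condition. The simplification is that Proposition~\ref{prop:lln} below, which we prove from scratch, replaces all four of those results.

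\section{Coherence Functions}\label{sec:main}

In this section we state a deterministic property of the loss and a law of large numbers, and then the theorem that follows from them.

\subsection{Properties}

A function with a large classification error can be improved by resetting it wherever its sign is wrong.

\begin{proposition}\label{prop:cal}
Let $f$ be measurable. Define $g=2\rho(2\eta-1)$ on the set where $(2\eta-1)f\leq0$, and $g=f$ elsewhere. Then
\[
R(g)+\frac\rho2\big(\Psi(f)-\hat\Psi\big)^2\leq R(f).
\]
\end{proposition}

Since $R(g)\geq\hat R:=\EB\inf_t r(\eta(X),t)$, every $f$ with $R(f)\leq\hat R+\epsilon$ satisfies $\Psi(f)\leq\hat\Psi+(2\epsilon/\rho)^{1/2}$. This is the second theorem of \citet{ZDJ}, with the same constant; their $\epsilon$ is the sum of an approximation error and an optimization error. For a finer study of this comparison for the smoothed hinge loss, see \citet{MZJ}.

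\subsection{A Law of Large Numbers}

The next proposition says that an empirical average cannot be too optimistic at a parameter of norm $o(\sqrt n)$, however that parameter is chosen from the data.

\begin{proposition}\label{prop:lln}
Let $Z,Z_1,Z_2,\ldots$ be independent and identically distributed in a separable real Hilbert space $\GM$, with $\|Z\|\leq\kappa$. Let $\ell:\RB\to[0,B]$ be 1-Lipschitz, where $0<B<\infty$, and put
\[
D_n(\theta)=\EB\,\ell(\langle\theta,Z\rangle)-\frac1n\sum_{i=1}^n\ell(\langle\theta,Z_i\rangle),\qquad\theta\in\GM.
\]
Then, with probability one, $\limsup_n D_n(\theta_n)\leq0$ simultaneously for all sequences $\theta_n\in\GM$ with $\|\theta_n\|^2=o(n)$.
\end{proposition}

The idea is to average $e^{\delta nD_n}$ over a centered Gaussian measure. This average is rarely large, because its expectation is small. On the other hand, a single $\theta$ with a large value of $D_n(\theta)$ makes it large, because moving the Gaussian to $\theta$ costs only a multiple of $\|\theta\|^2$ in the exponent.

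\subsection{Consistency in Classification Methods}

\begin{theorem}\label{thm:main}
Fix $\rho>0$ and $u\geq0$, and let $K$ be a universal kernel. If $\gamma_n>0$, $\gamma_n\to0$ and $n\gamma_n\to\infty$, then the classifier given by (\ref{eq:reg}) is strongly universally consistent, both with and without the offset.
\end{theorem}

For large $n$ we have $n\gamma_n\geq n\gamma_n^2\geq n\gamma_n^2/\log n$. Hence Theorem~\ref{thm:main} implies statements (a) and (b) of the Introduction.

The proof never uses the minimizer of $r(\eta,\cdot)$. For completeness we record it, since it is the subject of the first theorem of \citet{ZDJ}, together with their zero-temperature limit. As in their paper, one sets the derivative to zero; every assertion can then be read from one quadratic.

\begin{proposition}\label{prop:fisher}
For $0<\eta<1$, the unique minimizer of $r(\eta,\cdot)$ is
\[
f_*(\eta)=\rho\log\frac{(2\eta-1)e^{u/\rho}+\sqrt{(2\eta-1)^2e^{2u/\rho}+4\eta(1-\eta)}}{2(1-\eta)}.
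\]
It has the sign of $\eta-1/2$ and tends to $u\,\sign(\eta-1/2)$ as $\rho\to0$. The map $f_*:(0,1)\to\RB$ is a bijection, with
\[
f_*^{-1}(t)=\frac{1+e^{(t-u)/\rho}}{2+e^{(t-u)/\rho}+e^{-(t+u)/\rho}}.
\]
\end{proposition}

\section{$\CM$-Learning}\label{sec:cl}

To obtain sparse classifiers, \citet{ZDJ} add an $\ell_1$ term to the penalty and call the result $\CM$-learning. With $h=\sum_{i=1}^n\beta_iK(\x_i,\cdot)$, and after the rescaling of Section~\ref{sec:reg}, its kernel version is
\begin{equation}\label{eq:enet}
\min_{\alpha,\beta}\Big\{R_n(\alpha+h)+\gamma_n\Big(\frac{1-\omega}2\|h\|^2+\omega\|\beta\|_1\Big)\Big\}.
\end{equation}
Their consistency theorem covers only $\omega=0$. Our proof uses the optimization problem only to bound $\|h_n\|$ and $R_n(f_n)$, and so it carries over, with the same convention on approximate minimizers.

\begin{corollary}\label{cor:enet}
Fix $\omega\in[0,1)$. Under the hypotheses of Theorem~\ref{thm:main}, the classifier given by (\ref{eq:enet}) is strongly universally consistent.
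\end{corollary}

\section{Conclusions}\label{sec:concl}

We have derived the universal consistency of kernel classification with coherence functions from a Taylor bound, a Gaussian change of variables and clipping. The cases with and without an offset share one proof, which also handles approximate minimizers and the elastic-net penalty. Smoothness of the loss is used only in Proposition~\ref{prop:cal}. For the hinge loss, the Taylor bound there can be replaced by the identity $r(\eta,2\eta-1)=1-(2\eta-1)^2$, so the same argument applies to the conventional SVM.

\appendix

\section{The Proof of Proposition~\ref{prop:cal}}\label{ap:cal}

Put $s=2\eta-1$. If $st\leq0$, convexity and monotonicity give $r(\eta,t)\geq V(st)\geq V(0)$, as in \citet{BJM}. By Taylor's theorem and (\ref{eq:V}),
\[
r(\eta,2\rho s)\leq V(0)+2\rho s^2V'(0)+\frac{(2\rho s)^2}{8\rho}\leq V(0)-\frac\rho2s^2.
\]
Integrating over the event $A=\{s(X)f(X)\leq0\}$, outside which $g(X)=f(X)$, we obtain
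\[
R(g)+\frac\rho2\,\EB\big[s(X)^2I_A\big]\leq R(f).
\]
The conditional error of $f$ exceeds $\min\{\eta,1-\eta\}$ by at most $|s|$ on $A$, and the two agree outside $A$. Therefore
\[
\big(\Psi(f)-\hat\Psi\big)^2\leq\big(\EB[\,|s(X)|I_A]\big)^2\leq\EB\big[s(X)^2I_A\big],
\]
and the proposition follows.\qed

\section{The Proof of Proposition~\ref{prop:lln}}\label{ap:lln}

Fix $\delta>0$. Since $e^{-t}\leq1-t+t^2/2$ for $t\geq0$, any random variable $L\in[0,B]$ satisfies $\EB e^{-\delta L}\leq\exp(-\delta\,\EB L+\delta^2B^2/2)$. By independence,
\begin{equation}\label{eq:mgf}
\EB\,e^{\delta nD_n(\theta)}\leq e^{n\delta^2B^2/2}\qquad\text{for each fixed }\theta.
\end{equation}

Choose finite-dimensional subspaces $\GM_1\subseteq\GM_2\subseteq\cdots$ whose union is dense in $\GM$, and fix $m$. Let $\xi\sim N(0,\delta^2I)$ on $\GM_m$, and let $\EB_\xi$ denote the average over $\xi$ with the data held fixed. Put
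\[
W=\EB_\xi\,e^{\delta nD_n(\xi)}.
\]
Because $\ell$ is 1-Lipschitz and $\EB_\xi|\langle\xi,z\rangle|\leq\delta\|z\|$, we have $\EB_\xi D_n(\theta+\xi)\geq D_n(\theta)-2\delta\kappa$. For any $\theta\in\GM_m$, translating the Gaussian integral by $\theta$ and applying Jensen's inequality gives
\begin{align*}
W&=\EB_\xi\exp\Big(\delta nD_n(\theta+\xi)-\frac{2\langle\theta,\xi\rangle+\|\theta\|^2}{2\delta^2}\Big)\\
&\geq\exp\Big(\delta n\big(D_n(\theta)-2\delta\kappa\big)-\frac{\|\theta\|^2}{2\delta^2}\Big).
\end{align*}
Consequently $W>e^{n\delta^2B^2}$ as soon as some $\theta\in\GM_m$ violates
\begin{equation}\label{eq:unif}
D_n(\theta)\leq\delta(B^2+2\kappa)+\frac{\|\theta\|^2}{2\delta^3n}.
\end{equation}
But $\EB W\leq e^{n\delta^2B^2/2}$ by (\ref{eq:mgf}) and Fubini's theorem. By Markov's inequality, a violation in $\GM_m$ has probability at most $e^{-n\delta^2B^2/2}$.

These events increase with $m$, and both sides of (\ref{eq:unif}) are continuous in $\theta$. Hence a violation anywhere in $\GM$ also has probability at most $e^{-n\delta^2B^2/2}$. By the Borel--Cantelli lemma, almost surely (\ref{eq:unif}) holds on all of $\GM$ for all large $n$. Then $\limsup_nD_n(\theta_n)\leq\delta(B^2+2\kappa)$ whenever $\|\theta_n\|^2=o(n)$. Now let $\delta\to0$ along a sequence.\qed

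\section{The Proof of Theorem~\ref{thm:main}}\label{ap:main}

Let $R_\HM=\inf_{g\in\HM}R(g)$. Since $V$ is Lipschitz and $\HM$ is dense in $L^1(P_X)$, every bounded measurable $g$ has $R(g)\geq R_\HM$. The function $g$ of Proposition~\ref{prop:cal} is bounded when $f$ is, so
\begin{equation}\label{eq:cal}
\frac\rho2\big(\Psi(f)-\hat\Psi\big)^2\leq R(f)-R_\HM\qquad\text{for all bounded measurable }f.
\end{equation}

First, we use the definition of $f_n=\alpha_n+h_n$. With or without the offset,
\[
R_n(f_n)+\frac{\gamma_n}2\|h_n\|^2\leq R_n(g)+\frac{\gamma_n}2\|g\|^2+\tau_n\qquad\text{for all }g\in\HM.
\]
The choice $g=0$ gives $\|h_n\|^2\leq2(V(0)+\tau_n)/\gamma_n$. For each fixed $g$, the right side tends to $R(g)$ almost surely, by the strong law of large numbers. Letting $g$ run through a minimizing sequence for $R$ in $\HM$, we find that almost surely
\begin{equation}\label{eq:two}
\|h_n\|^2=o(n)\qquad\text{and}\qquad\limsup_nR_n(f_n)\leq R_\HM.
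\end{equation}
Nothing else about $f_n$ will be used.

Second, we clip. Fix a positive integer $M$, and let $T(z)=\max\{-M,\min\{z,M\}\}$ and $\ell=V\circ T$. Then $\ell$ is 1-Lipschitz with values in $[0,V(-M)]$. Moreover $\ell\leq V+V(M)$, because $\ell(z)\leq V(z)$ for $z\leq M$ and $\ell(z)=V(M)$ for $z>M$.

Let $\tilde\alpha_n$ be the number nearest to $\alpha_n$ with $|\tilde\alpha_n|\leq M+\kappa\|h_n\|$. If $\tilde\alpha_n\neq\alpha_n$, then $f_n$ and $\tilde\alpha_n+h_n$ are either both at least $M$ everywhere or both at most $-M$ everywhere. In all cases, therefore, $T\circ(\tilde\alpha_n+h_n)=T\circ f_n$.

Third, we apply Proposition~\ref{prop:lln} in $\GM=\RB\oplus\HM$, with
\[
Z_i=y_i\big(1,K(\x_i,\cdot)\big),\qquad\theta_n=(\tilde\alpha_n,h_n).
\]
Here $\|Z_i\|\leq\kappa$, and $\|\theta_n\|^2=o(n)$ by (\ref{eq:two}). Since $T$ is odd,
\[
R(T\circ f_n)=\frac1n\sum_{i=1}^n\ell(y_if_n(\x_i))+D_n(\theta_n)\leq R_n(f_n)+V(M)+D_n(\theta_n).
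\]
Thus $\limsup_nR(T\circ f_n)\leq R_\HM+V(M)$ almost surely.

Finally, $T\circ f_n$ is bounded and has the same sign as $f_n$, so (\ref{eq:cal}) yields
\[
\limsup_n\big(\Psi(f_n)-\hat\Psi\big)^2\leq\frac{2V(M)}\rho\qquad\text{almost surely}.
\]
The right side tends to $0$ as $M\to\infty$.\qed

\section{The Proof of Proposition~\ref{prop:fisher}}

With $a=e^{u/\rho}\geq1$ and $v=e^{t/\rho}$,
\[
\frac{\partial r(\eta,t)}{\partial t}=\frac{a\,q(v)}{(a+v)(1+av)},\qquad
q(v)=(1-\eta)v^2-(2\eta-1)av-\eta.
\]
Since $q(0)<0$ and the leading coefficient is positive, $q$ has exactly one positive root $v_*$, where it changes from negative to positive. The unique minimizer is therefore $\rho\log v_*$, which is the stated formula. Its sign follows from $q(1)=(1-2\eta)(1+a)$. For given $v>0$, the equation $q(v)=0$ is linear in $\eta$, and its unique solution is
\[
\eta=\frac{v^2+av}{v^2+2av+1}=\frac{1+v/a}{2+v/a+1/(av)}\in(0,1).
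\]
This proves bijectivity and the formula for the inverse.

If $\eta>1/2$, then $v_*>1$, so $(1-\eta)v_*=(2\eta-1)a+\eta/v_*$ lies between $(2\eta-1)a$ and $(3\eta-1)a$. Hence $f_*(\eta)=u+O(\rho)$. The remaining cases follow from $f_*(1-\eta)=-f_*(\eta)$, which holds because $r(1-\eta,-t)=r(\eta,t)$.\qed

\section{The Proof of Corollary~\ref{cor:enet}}

It suffices to verify (\ref{eq:two}). Comparison with the zero function gives
\[
\|h_n\|^2\leq\frac{2(V(0)+\tau_n)}{(1-\omega)\gamma_n}=o(n).
\]
Almost surely $R_n\to R$ on a countable dense subset of $\HM$, and hence on all of $\HM$, because $R_n$ and $R$ are $\kappa$-Lipschitz there. Let $\HM_0$ be the linear span of $\{K(\x_i,\cdot):i\geq1\}$. Each $g\in\HM_0$ is feasible in (\ref{eq:enet}) for all large $n$ with the same nonzero coefficients, so its penalty tends to zero. It follows that $\limsup_nR_n(f_n)\leq\inf_{\HM_0}R$.

Almost surely the closure of $\{\x_i:i\geq1\}$ contains the support $S$ of $P_X$. By continuity of $K$, the closure of $\HM_0$ then contains $K(\x,\cdot)$ for every $\x\in S$. Orthogonal projection onto this closure preserves the values of a function on $S$, and hence its risk. Therefore $\inf_{\HM_0}R=R_\HM$.\qed

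\end{document}
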